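# Quantum Hamiltonian Descent on deep parametric circuits: an integrable limit whose gap never closes

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric circuit can be trained without a classical optimizer, by storing its angles in a quantum register that evolves under Quantum Hamiltonian Descent (QHD). The outcome is decided in a search window where kinetic and potential energy compete, and where neither perturbation theory nor the harmonic approximation applies. Here we analyze this window for deep circuits on an $N$-dimensional Hilbert space. We prove that, for any layer whose repetitions converge to a unitary 2-design, QHD converges with increasing depth to the same integrable system, the quantum Neumann model on the space of pure states. We then prove that the gap of this model never falls below that of a free single qubit, whatever the dimension, the observable and the strength of the potential. The constant is sharp. As a consequence, QHD minimizes any bounded observable to accuracy $\epsilon$ with depth and gate count polynomial in $N/\epsilon$ and in the mixing time of the layer. For Pauli strings we also find the optimal total potential angle, $\Theta(N/\sqrt\epsilon)$. This is quadratically larger in $N$ than the known barren-plateau speed limit, and it is attained by a constant schedule.

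## 1 Introduction

Quantum Hamiltonian Descent [1] minimizes a function $f$ by making it the potential of a quantum particle and raising the ratio $r$ of potential to kinetic energy. Burato and Banchi [2], and independently Acedo et al. [3], proposed to apply it to the cost function of a parametric circuit. Ref. [2] bounds the error of the digital simulation. It also identifies a *search window* of intermediate $r$ in which success is decided, and leaves open how the gaps behave there. In the other direction, Wesołowski, Eisert and Pira [4] proved that the time-integrated strength of the potential must reach the inverse standard deviation of $f$. For a Pauli observable on the barren plateau [5] of a deep circuit, this is of order $\sqrt N$. None of these results says that a given schedule trains a given circuit.

The Trotter bound of Ref. [2] grows with the number of parameters $d$, but the energy estimate behind it does not. This suggests asking whether fully quantum training has a limit when layers are added at fixed $N$, and whether the search window of that limit contains a bottleneck.

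For gradient descent the analogous limit is known. You, Chakrabarti and Wu [6] showed that circuits with Haar-random fixed gates follow the gradient flow on the sphere of states, once $d$ is polynomial in $N$ and in the inverse relative gap of the observable. That flow succeeds because the landscape on the sphere has no spurious local minima. The same property does not suffice for an adiabatic search, since the kinetic term can create a second minimum and a first-order transition, as in mean-field ferromagnets [7].

In this work we show that the limit exists for every mixing layer, with no randomness in the circuit. It is a particle on complex projective space with potential $\langle\psi|O|\psi\rangle$, where $O$ is the observable. QHD on manifolds was introduced in Ref. [8]; here the manifold emerges from the ordinary algorithm. The limit is the phase-invariant sector of the quantum Neumann model, whose Schrödinger equation separates [9] and whose spectrum has been studied semiclassically and numerically [9, 10].

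Our main result is a sharp lower bound on the gap of this model, uniform in $N$, $O$ and $r$. We know of no earlier uniform bound. The fundamental-gap theorems [11, 12] assume a convex potential, whereas a convex function on a closed manifold is constant. The bounds of Ref. [13] concern self-concordant potentials at strong coupling. The potential considered here generically has a maximum and $N-2$ saddle points.

Section 2 presents the deep limit. Section 3 gives the gap bound and the resulting training guarantee, and Section 4 gives the optimal schedule for Pauli strings. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Quantum Hamiltonian Descent on Deep Circuits

### 2.1 Circuits and schedules

Let $N\ge2$. A layer is a unitary on $\mathbb C^N$ of the form
$$U(y)=C_{p}e^{-iy_{p}G_{p}}\cdots C_1e^{-iy_1G_1},$$
with fixed gates $C_j$. The circuit $W(x)=U(y^{(L)})\cdots U(y^{(1)})$ has $d=pL$ independent angles $x\in[0,2\pi)^d$. It prepares $|\psi(x)\rangle=W(x)|0\rangle$, and its cost is $f(x)=\langle\psi(x)|O|\psi(x)\rangle$. If the gates preserve a subspace containing $|0\rangle$, we may take $\mathbb C^N$ to be that subspace.

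Let $\mathfrak h$ be the space of traceless Hermitian matrices, and let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm. Conjugation by $U(y)$ is an orthogonal map $R(y)$ of $\mathfrak h$. We make two hypotheses.

* **(H1)** Each $G_j\in\mathfrak h$ is nonzero, and its eigenvalue differences are integers of modulus at most $\nu$.
* **(H2)** The map $\mathcal M(Y)=\mathbb E_y\,R(y)YR(y)^{T}$, with $y$ uniform, acting on traceless symmetric operators on $\mathfrak h$, satisfies $L_{\rm mix}:=\sum_{j\ge0}\|\mathcal M^j\|_{2\to2}<\infty$.

Pauli rotations satisfy (H1) with $\nu=1$. Hypothesis (H2) holds whenever the circuit with random angles converges to a unitary 2-design, because then $\mathcal M^j\to0$. It is thus implied by the standard condition for a barren plateau [5].

As in Ref. [2], each angle is stored in $q$ qubits, and $\hat T_0$ is the Fourier discretization of $-\frac12\sum_\ell\partial_\ell^2$. We regard states as functions on the grid, normalized by the grid average. In kinetic time, QHD reads
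$$i\partial_\tau\Psi=\big[\hat T_0+r(\tau)f\big]\Psi,\qquad \Psi(0)=1 .\tag{1}$$
We measure its cost by the *total potential angle*
$$B=\int_0^{\tau_{\rm f}}r(\tau)\,d\tau .$$
This is the continuum version of the sum of the potential angles of Ref. [2], and it is the loss action of Ref. [4].

### 2.2 The limiting dynamics

Let $\mathbb P=\mathbb{CP}^{N-1}$ carry its invariant probability measure, and write $f_A(\psi)=\langle\psi|A|\psi\rangle$. For $A\in\mathfrak h$ define $X_Ag(\psi)=\frac{d}{d\theta}g(e^{-i\theta A}\psi)|_{\theta=0}$. With $X_a$ the fields of an orthonormal basis of $\mathfrak h$, put
$$\Delta=\tfrac12\sum_aX_a^2,\qquad \Gamma(g,h)=\tfrac12\sum_aX_ag\;X_ah .$$
The operator $\Delta$ commutes with every $X_a$. The completeness relation for the basis gives
$$\Delta f_A=\operatorname{tr}A-Nf_A,\qquad \Gamma(f_A,f_{A'})=\tfrac12f_{AA'+A'A}-f_Af_{A'} .\tag{2}$$
The eigenvalues of $-\Delta$ are $j(j+N-1)$, for $j\ge0$. The eigenspaces with $j\le n$ span the space $\mathcal P_n$ of polynomials of degree at most $n$ in $|\psi\rangle\langle\psi|$. We call $\Pi_n$ the projector onto it.

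Define
$$\kappa=\frac{L\sum_j\operatorname{tr}G_j^2}{N^2-1},\qquad s=\kappa\tau,\qquad\rho=r/\kappa ,$$
so that $B=\int\rho\,ds$. For Pauli rotations, $\kappa=dN/[4(N^2-1)]\ge d/(4N)$. The limiting dynamics is
$$i\partial_s\phi=H(\rho)\phi,\qquad H(\rho)=-\Delta+\rho f_O,\qquad\phi(0)=1 .\tag{3}$$
Lifted to the sphere $S^{2N-1}$, this is a free particle subject to a quadratic potential, which is the Neumann model. We compare (1) and (3) through the pullback $Jg(x)=g(\psi(x))$. Throughout, $C$ denotes absolute constants.

**Theorem 1 (Deep limit).** *Assume (H1), (H2) and $\|O\|\le1$. Let $r\ge0$ be non-decreasing and continuously differentiable. For $0<\delta<1$ put $n=\lceil6B+N+2\log_2(1/\delta)\rceil$, and suppose that*
$$2^q>2\nu n,\qquad L\ge C\,L_{\rm mix}^2N^6n^2\delta^{-2}\ln(n/\delta).\tag{4}$$
*Then $\|\Psi(\tau)-J\Pi_{n-1}\phi(\kappa\tau)\|\le C\delta$ for all $\tau\le\tau_{\rm f}$. Moreover, the expected cost in $\Psi(\tau)$ differs from $\int f_O|\phi(\kappa\tau)|^2$ by at most $C\delta$.*

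The idea of the proof is the following. Changing one angle rotates $\psi(x)$ by the corresponding generator, transported to the end of the circuit. For most $x$ the $d$ transported generators are nearly isotropic in $\mathfrak h$, so their squares add up to a multiple of $\Delta$. The wavefunction can concentrate on very small sets, so we need the exceptional $x$ to be exponentially rare.

The architecture enters (3) only through $\kappa$. A schedule designed for (3) can therefore be transferred to any sufficiently deep circuit by setting $r(\tau)=\kappa\rho(\kappa\tau)$.

## 3 Optimization of Generic Observables

### 3.1 The gap in the search window

The solution of (3) is invariant under all unitaries that commute with $O$. We call the space of such functions the *symmetric sector*.

**Theorem 2 (Uniform gap).** *For every $N\ge2$, every Hermitian $O$ and every real $\rho$:*

*(a) The gap of $H(\rho)$ on $L^2(\mathbb P)$ is at least $2$.*

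*(b) If every eigenvalue of $O$ has multiplicity at least $k$, the gap in the symmetric sector is at least $2k$.*

*The constant in (a) is optimal for every $N$, and the constant in (b) is attained for every $k$.*

The value $2$ is the gap of a single qubit at $\rho=0$. In the units of (1), for Pauli rotations, part (a) gives a gap of at least $d/(2N)$. This is essentially the number of parameters per real dimension of $\mathbb P$.

For a Pauli string, $k=N/2$, so the gap seen by the dynamics never drops below its initial value $N$. In the units of (1) it is at least $d/4$, whatever the number of qubits.

The proof has three steps.

1. We add a vanishingly small multiple of the variance of $O$ to the potential. The ground state then becomes an exponential times a finite product of resolvent expectation values. This construction follows Niven's form of the ellipsoidal harmonics and Stieltjes' electrostatic argument [14], and the deformation is of the quasi-exactly solvable type [15].
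2. The product is log-concave in the populations of the eigenspaces of $O$. Deducing a gap from log-concavity goes back to Ref. [16]. Here the log-concavity holds along mixtures of populations, which are not geodesics. We adapt the one-dimensional reduction of Payne and Weinberger [17, 18] to this situation. Related Poincaré inequalities on the simplex appear in Ref. [19].
3. Excitations that depend on the relative phases of $\psi$ are handled by a second product solution and a convexity inequality.

### 3.2 A training guarantee

Theorem 2 gives a rate for the exponential curve used in Ref. [2].

**Corollary 1 (Global convergence at polynomial cost).** *Let $\|O\|\le1$ and $0<\epsilon<1$. Run $\rho(s)=\epsilon\,e^{\lambda s}$, with $\lambda=\epsilon^5/N^4$, up to $\rho_{\rm f}=N^2/\epsilon^2$. Then $B\le N^6/\epsilon^7$. On every circuit satisfying the hypotheses of Theorem 1 with $\delta=\epsilon$, the final expected cost is within $C\epsilon$ of the lowest eigenvalue of $O$.*

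Neither the schedule nor the required depth depends on the spectrum of $O$.

The number of digital steps is also independent of the depth. For $\nu=1$ and $R\ge B$ steps of equal potential angle, Ref. [2] bounds the Trotter error by $C(B^2/R)\sup(\sqrt{d/r}+d/r)$ and the error of its online procedure by $CB^2/R$. For Pauli rotations $d/r\le4N/\rho$, so error $\epsilon$ is reached with
$$R=\mathcal O\big([1+N/\rho(0)]\,B^2/\epsilon\big)\tag{5}$$
online steps.

## 4 Optimization of Pauli Strings

The numerical examples of Ref. [2] use a single Pauli string as the observable. In this case we can find the best schedule up to a constant factor in $B$.

**Theorem 3 (Optimal angle).** *Let $O^2=1$, $\operatorname{tr}O=0$ and $0<\epsilon<1$, and consider the dynamics (3).*

*(a) Every schedule $\rho\ge0$ that reaches expected cost at most $-1+\epsilon$ has*
$$B\ge\frac{(1-\epsilon)N}{\sqrt{8\epsilon}} .$$

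*(b) The constant schedule $\rho=N^2/\epsilon$ reaches expected cost at most $-1+\epsilon/8+C/\sqrt N$ with*
$$B\le\frac{\pi N}{2\sqrt\epsilon}.$$

*The bound in (a) also holds for an arbitrary circuit, of any depth, whose input state is Haar random. The cost is then averaged over the input, and the driver Hamiltonian and initial state of the register may be arbitrary, provided they do not depend on the input.*

Hence the optimal angle is $\Theta(N/\sqrt\epsilon)$ for $C/\sqrt N\le\epsilon\le1/2$. By Theorem 1, the same is true of non-decreasing schedules on every sufficiently deep circuit with input $|0\rangle$. By (5), $\mathcal O(N^2/\epsilon^2)$ online steps suffice for Pauli rotations.

The variance of $f_O$ is $1/(N+1)$. The necessary angle therefore scales as the inverse *variance* of the cost, while the general bound of Ref. [4] gives the inverse standard deviation.

The schedule in (b) is not adiabatic, and it works because of the barren plateau. Almost all initial states have nearly the same cost and feel nearly the same force. They descend together, along the trajectory of a spherical pendulum, and arrive near the minimum at the same time. The register is measured at that moment.

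## 5 Conclusions

Fully quantum training of deep circuits has a universal limit, and the search window of that limit contains no spectral bottleneck. The barren plateau is paid for in the total potential angle, which we have determined up to a constant for Pauli strings.

Two limitations should be kept in mind. First, the depth in (4) is polynomial in $N$, with exponents that we have not optimized. It is exponential in the number of qubits unless the circuit preserves a small subspace, and we claim no speedup over diagonalizing $O$. Second, Theorem 2 concerns $H(\rho)$. The $d$-dimensional Hamiltonian in (1) has additional levels, and its gap at $r=0$ is only $1/2$. Theorem 1 shows that these levels can be ignored under (4), but it says nothing about arbitrarily slow schedules at fixed depth.

It remains open whether a uniform gap persists when $\mathbb P$ is replaced by other orbits, such as those of mixed inputs or free-fermionic circuits. The optimal angle for a general observable is also unknown.

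## Appendix A: Proof of the deep-limit theorem

We first show that the transported generators are isotropic. We then deduce that $J$ nearly preserves norms and kinetic operators, and conclude with Duhamel's formula. Integrals over $x$ use the uniform probability measure.

### A.1 Concentration of the generators

Let $G_\ell(x)$ be the generator of $x_\ell$, conjugated by all the gates that follow it. It does not depend on $x_\ell$, and shifting $x_\ell$ by $\theta$ multiplies $\psi(x)$ by $e^{-i\theta G_\ell(x)}$. Define an operator on $\mathfrak h$ by
$$K(x)A=\kappa^{-1}\sum_\ell\operatorname{tr}\!\big(AG_\ell(x)\big)\,G_\ell(x).$$
The same kind of operator governs the gradient flow in Ref. [6]. It is positive and has trace $N^2-1$, so $\|K-I\|_2\le N^2$.

**Lemma 1.** *For $\eta>0$,*
$$\Pr_x\big[\|K-I\|_2>\eta\big]\le2\exp\!\Big(-\frac{\eta^2L}{128N^4L_{\rm mix}^2}\Big).$$

*Proof.* Let $Y(y)$ be the operator $K-I$ of a single layer, let $\bar Y$ be its mean, and put $Q_j=R(y^{(L)})\cdots R(y^{(j+1)})$. Then
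$$K-I=\frac1L\sum_{i=1}^LQ_i\,Y(y^{(i)})\,Q_i^T .$$
Reveal the layers in the order $L,L-1,\dots,1$. Given the layers $j,\dots,L$, a term with $i<j$ has conditional mean $Q_{j-1}\mathcal M^{j-1-i}(\bar Y)Q_{j-1}^T$. The terms with $i>j$ do not involve layer $j$.

The part of the conditional mean of $K-I$ that depends on layer $j$ therefore has norm at most $N^2(1+L_{\rm mix})/L$. Since $L_{\rm mix}\ge1$, the Doob martingale has increments at most $c=4N^2L_{\rm mix}/L$. Likewise, the mean of $K-I$ has norm at most $c/4$.

A martingale in a Hilbert space with $L$ increments bounded by $c$ moves by at least $z$ with probability at most $2e^{-z^2/(2Lc^2)}$ [20]. If $\eta\ge c/2$, take $z=\eta/2$. Otherwise the claimed bound exceeds $1$. ∎

### A.2 Pulling back polynomials

For $g\in\mathcal P_n$, the function $Jg$ is a trigonometric polynomial of degree at most $\nu n<2^{q-1}$ in each angle. On such functions the grid norm equals the integral norm, and $\hat T_0$ equals $-\frac12\sum_\ell\partial_\ell^2$. We may thus work in the continuum.

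**Lemma 2.** *Under (4), every $g\in\mathcal P_n$ satisfies*
$$\big|\|Jg\|^2-\|g\|^2\big|\le\delta\|g\|^2,\qquad \|\kappa^{-1}\hat T_0Jg+J\Delta g\|\le\frac\delta n\|\Delta g\| .$$

*Proof.* Let $M\ge1$ be the norm of $J$ on $\mathcal P_n$, and put $\eta=\delta/(16\pi n\sqrt N)$. The reproducing kernel of $\mathcal P_n$ is constant on the diagonal, so
$$|g(\psi)|^2\le(\dim\mathcal P_n)\,\|g\|^2\le(n+1)^{2N}\|g\|^2 .$$
By Lemma 1 and (4), we have $N^4(n+1)^{2N}\Pr[\|K-I\|_2>\eta]\le\eta^2$. Splitting the integral according to this event gives
$$\int\|K-I\|_2^2\,|Jg|^2dx\le\eta^2(M^2+1)\|g\|^2\le(2\eta M)^2\|g\|^2.\tag{6}$$

Let $h$ be smooth and $A\in\mathfrak h$. Since $G_\ell(x)$ does not depend on $x_\ell$, we have $\int\operatorname{tr}(AG_\ell(x))\,\partial_\ell Jh\,dx=0$. Summing over $\ell$ gives $\int(X_{K(x)A}h)(\psi(x))\,dx=0$, and hence
$$\Big|\int JX_Ah\,dx\Big|\le\|A\|_2\int\|K-I\|_2\Big(\sum_a|JX_ah|^2\Big)^{1/2}dx .$$
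Take $h=|g|^2$ with $\|g\|=1$. Then $\sum_a\|X_ag\|^2\le2n(n+N-1)\le4n^2$. Cauchy–Schwarz and (6), applied to each $X_ag\in\mathcal P_n$, bound the right side by $8\eta nM^2\|A\|_2$.

Up to a phase, every unitary $V$ equals $e^{-iA}$ for some $A\in\mathfrak h$ with $\|A\|_2\le\pi\sqrt N$. Integrating the last bound along $g\circ e^{-i\theta A}$, for $0\le\theta\le1$, gives
$$\big|\|J(g\circ V)\|^2-\|Jg\|^2\big|\le\delta M^2/2 .$$
The Haar average of $\|J(g\circ V)\|^2$ is $1$. Therefore $|\|Jg\|^2-1|\le\delta M^2/2$. Maximizing over $g$ gives $M^2\le2$, and the first claim follows.

For the second claim, $\partial_\ell^2Jg=(X_G^2g)(\psi(x))$ with $G=G_\ell(x)$. Thus
$$\kappa^{-1}\hat T_0Jg+J\Delta g=-\tfrac12\sum_{a,b}(K-I)_{ab}\,JX_aX_bg .$$
Since $\sum_{a,b}\|X_aX_bg\|^2=4\|\Delta g\|^2$, Cauchy–Schwarz and (6) bound its norm by $2\eta M\|\Delta g\|\le(\delta/n)\|\Delta g\|$. ∎

### A.3 Final error bound

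We use the energy estimate of Ref. [2] on $\mathbb P$. We have $\partial_s(H\phi)=-iH(H\phi)+\dot\rho f_O\phi$, with $\dot\rho\ge0$ and $\|H\phi(0)\|\le\rho(0)$. It follows that $\|H\phi\|\le\rho$, and so
$$\|\Delta\phi\|\le2\rho.\tag{7}$$

Multiplication by $f_O$ raises the degree by at most one. In the interaction picture of $\Delta$, the Dyson term of order $j$ therefore lies in $\mathcal P_j$, and it has norm at most $B^j/j!$. Since $n-1\ge2eB$,
$$\zeta:=\sup_s\|(1-\Pi_{n-2})\phi\|\le2^{2-n},\qquad(1+B)\zeta\le2\delta .$$

The function $g=\Pi_{n-1}\phi$ solves $i\partial_sg=Hg+\rho\,e$, where $e=[\Pi_{n-1},f_O]\phi\in\mathcal P_n$. The commutator annihilates $\mathcal P_{n-2}$, so $\|e\|\le2\zeta$. Using $J(f_Og)=fJg$, we obtain
$$\big(i\partial_s-\kappa^{-1}\hat T_0-\rho f\big)Jg=-\big(\kappa^{-1}\hat T_0Jg+J\Delta g\big)+\rho Je .$$
By Lemma 2 and (7), the right side has norm at most $\rho(2\delta/n+4\zeta)$. Since $Jg(0)=\Psi(0)$, Duhamel's formula gives
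$$\|\Psi-Jg\|\le B(2\delta/n+4\zeta)\le C\delta .$$

Finally, $g$ and $f_Og$ lie in $\mathcal P_n$, where $\|J^\dagger J-1\|\le\delta$. Hence $\langle Jg,fJg\rangle$ is within $\delta$ of $\langle g,f_Og\rangle$. Together with $\|g-\phi\|\le\zeta$, this proves Theorem 1. ∎

## Appendix B: Proof of the gap theorem

Decompose $\mathbb C^N$ into orthogonal subspaces of dimensions $\alpha_l$, on each of which $\rho O$ acts as a scalar $v_l$. After a shift, $\min_lv_l=0$. Let $u_l$ be the population of the $l$-th subspace. The vector $u$ has density proportional to $\prod_lu_l^{\alpha_l-1}$ on the simplex, and the potential is $V(u)=\sum_lv_lu_l$.

By (2), $\Delta$ acts on functions of $u$ as
$$\Delta_\alpha=\sum_{l,l'}(u_l\delta_{ll'}-u_lu_{l'})\partial_l\partial_{l'}+\sum_l(\alpha_l-|\alpha|u_l)\partial_l,\qquad|\alpha|=\sum_l\alpha_l .$$
Also, $\Gamma(g,g)$ is the variance of $l\mapsto\partial_lg$ under the distribution $u$.

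We prove both gap bounds for the operators
$$H_n=-\Delta+V+\beta^2\Gamma(V,V),\qquad\beta=\frac1{2n+N},\qquad n\ge2 .$$
The added potential has all the symmetries of $V$ and tends uniformly to zero as $n\to\infty$. By the min–max principle, the bounds pass to $H(\rho)$.

### B.1 Product eigenfunctions

**Lemma 3.** *Let $\alpha_l>0$, $n\ge1$ and $\beta=1/(2n+|\alpha|)$. There are $z_1,\dots,z_n>0$ such that*
$$F=e^{-\beta V}\prod_{c=1}^ng_c,\qquad g_c(u)=\sum_l\frac{u_l}{v_l+z_c},$$
*is an eigenfunction of $-\Delta_\alpha+V+\beta^2\Gamma(V,V)$.*

*Proof.* Consider on $[0,\infty)^n$ the function
$$\prod_{c<c'}(z_c-z_{c'})^2\,\prod_c\Big[e^{-2\beta z_c}\prod_l(v_l+z_c)^{\alpha_l}\Big].$$
It vanishes on the boundary, on the diagonals and at infinity. It therefore has a maximum with distinct positive coordinates, at which
$$\sum_l\frac{\alpha_l}{v_l+z_c}+\sum_{c'\ne c}\frac2{z_c-z_{c'}}-2\beta=0\qquad\text{for all }c.\tag{8}$$
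Direct computation and partial fractions give
$$\Delta_\alpha g_c=\sum_l\frac{\alpha_l}{v_l+z_c}-|\alpha|g_c,\qquad \Delta_\alpha V=\sum_l\alpha_lv_l-|\alpha|V,$$
$$\Gamma(g_c,g_{c'})=\frac{g_{c'}-g_c}{z_c-z_{c'}}-g_cg_{c'},\qquad\Gamma(V,g_c)=1-(z_c+V)g_c .$$
The Leibniz rule gives
$$\frac{\Delta_\alpha F}F=\sum_c\frac{\Delta_\alpha g_c-2\beta\Gamma(V,g_c)}{g_c}+\sum_{c\ne c'}\frac{\Gamma(g_c,g_{c'})}{g_cg_{c'}}-\beta\Delta_\alpha V+\beta^2\Gamma(V,V),$$
where the second sum runs over ordered pairs. After substitution, the coefficient of $1/g_c$ is the left side of (8). What remains is $\beta(2n+|\alpha|)V+\beta^2\Gamma(V,V)$ plus a constant. ∎

When the $\alpha_l$ are the dimensions above, $F$ is a smooth positive function on $\mathbb P$. It is thus the ground state of $H_n$, and we call its energy $E$. It is log-concave in $u$.

### B.2 Functions of the populations

**Lemma 4.** *Let $k\ge1$ and $w=w_0\prod_lu_l^{k-1}$, where $w_0$ is bounded, smooth, positive and log-concave in the open simplex. Every real polynomial $g$ with $\int gw\,du=0$ satisfies*
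$$2k\int g^2w\,du\le\int\Gamma(g,g)\,w\,du .$$

*Proof.* We use the localization lemma in the following form [18]. Let $h_1,h_2$ be continuous on a convex body in $\mathbb R^D$, with $\int h_1>0$ and $\int h_2=0$. Then the same two relations hold on some segment of the body, for a weight that is the $(D-1)$-th power of a non-negative affine function.

Suppose the inequality fails. After subtracting a constant from $g$, it also fails on a slightly smaller simplex contained in the interior. Apply the localization lemma there, with $h_1=(2kg^2-\Gamma(g,g))w$ and $h_2=gw$. The segment is not a point, since $g=0$ implies $h_1\le0$.

Extend the segment to a full chord $u(t)=(1-t)a+tb$ of the original simplex. The segment corresponds to an interval $[t_0,t_1]\subset(0,1)$. Put $\sigma=t(1-t)$. The law of total variance for the mixture $u(t)$ gives
$$\Gamma(g,g)\ge\sigma\Big(\sum_l(b_l-a_l)\partial_lg\Big)^2=\sigma\,g'(t)^2 .$$
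Along the chord, one coordinate is proportional to $t$ and another to $1-t$. The full weight on the segment is therefore $\omega=\sigma^{k-1}e^{-S}$, with $S$ smooth and convex on $(t_0,t_1)$. We have obtained
$$\int g\omega=0,\qquad2k\int g^2\omega>\int\sigma g'^2\omega.\tag{9}$$

Let $c=1/(k+1)$ and $Z=\sigma\omega e^{cS}$. Then $Z'/\omega=e^{cS}[k\sigma'-(1-c)\sigma S']$. Since $ck=1-c$, the terms in $\sigma'S'$ cancel in the next derivative:
$$-(Z'/\omega)'=e^{cS}\big[2k+c(1-c)\sigma S'^2+(1-c)\sigma S''\big]\ge\frac{2kZ}{\sigma\omega}.$$
Put $y(t)=\int_{t_0}^tg\omega$, which vanishes at both ends. Completing a square gives
$$\Big(\frac{y^2Z'}{Z\omega}\Big)'\le\frac{y'^2}\omega+\frac{y^2}Z\Big(\frac{Z'}\omega\Big)'\le g^2\omega-\frac{2k\,y^2}{\sigma\omega}.$$
At distance $\varepsilon$ from an end, $\omega\asymp\varepsilon^j$ for some $j\ge0$, while $y=\mathcal O(\varepsilon^{j+1})$ and $Z'/Z=\mathcal O(1/\varepsilon)$. The boundary terms thus vanish, and $2k\int y^2/(\sigma\omega)\le\int g^2\omega$. Consequently
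$$\int g^2\omega=-\int g'y\le\Big(\int\sigma g'^2\omega\Big)^{1/2}\Big(\frac1{2k}\int g^2\omega\Big)^{1/2},$$
which contradicts (9). ∎

The ground-state representation reads
$$\langle gF,(H_n-E)gF\rangle=\int_{\mathbb P}\Gamma(g,g)F^2 .$$
The functions $gF$, with $g$ a polynomial in $u$, are a form core among functions of $u$. If all $\alpha_l\ge k$, Lemma 4 applies with $w_0=F^2\prod_lu_l^{\alpha_l-k}$ and gives a gap of at least $2k$ on this space. Choosing the eigenspaces of $O$ as the decomposition proves part (b).

### B.3 Functions of the phases

Now decompose $\mathbb C^N$ along an eigenbasis of $O$, so that all $\alpha_l=1$, and write $\psi_l=\sqrt{u_l}\,e^{i\vartheta_l}$. The operator $H_n$ preserves each sector of functions
$$\Phi=e^{i\gamma\cdot\vartheta}A(u),\qquad\gamma\in\mathbb Z^N,\quad\sum_l\gamma_l=0 .$$
The sector $\gamma=0$ has gap at least $2$ by Section B.2. In general,
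$$\Gamma(\bar\Phi,\Phi)=\Gamma(\bar A,A)+\sum_l\frac{\gamma_l^2}{4u_l}|A|^2 .$$
A nonzero $\gamma$ has two nonzero entries, say at $i$ and $j$. Replacing $\gamma$ by $e_i-e_j$ and $A$ by $|A|$ does not increase the energy. It is therefore enough to treat $\gamma=e_i-e_j$, and this sector has a lowest eigenfunction with $A\ge0$.

Let $h=\psi_i\bar\psi_j$ and $\alpha'=\alpha+e_i+e_j$. By (2), every function $F_1$ of $u$ satisfies
$$\Delta(hF_1)=h\,(\Delta_{\alpha'}-N)F_1 .$$
Apply Lemma 3 with weights $\alpha'$ and $n-1$ factors. The value of $\beta$ is unchanged, because $2(n-1)+|\alpha'|=2n+N$. We obtain an eigenfunction $hF_1$ of $H_n$ with amplitude $A=\sqrt{u_iu_j}\,F_1$. This amplitude is positive in the interior, so it is not orthogonal to that of the lowest eigenfunction. Its energy $E'$ is thus the bottom of the sector.

In the open simplex,
$$\Big(H_n+\frac1{4u_i}+\frac1{4u_j}\Big)A=E'A .$$
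Multiply by $F$ and integrate by parts. The flux through $\{u_l=\varepsilon\}$ is $\mathcal O(\sqrt\varepsilon)$, so
$$(E'-E-2)\int AF\,du=\int\Big(\frac1{4u_i}+\frac1{4u_j}-2\Big)\sqrt{u_iu_j}\,FF_1\,du.\tag{10}$$

Fix the other coordinates and write $u_i=\bar ut$ and $u_j=\bar u(1-t)$, with $\bar u\le1$. The bracket in (10) is at least $1/(4\sigma)-2$. Assume, by symmetry, that $v_i\le v_j$. Every factor of $FF_1$ is then a positive, convex and non-decreasing function of $t$, so $FF_1$ is convex in $t$.

The function $m(t)=\big(\frac1{4\sigma}-2\big)\sqrt\sigma$ is symmetric about $t=1/2$ and has integral $\frac\pi4-2\cdot\frac\pi8=0$. It is therefore orthogonal to affine functions. It is negative between its two zeros and positive outside them. Subtracting from $FF_1$ its affine interpolant at these zeros gives, by convexity, a function with the same sign pattern. Hence $\int_0^1mFF_1\,dt\ge0$.

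The right side of (10) is thus non-negative, and $E'-E\ge2$. This proves part (a).

### B.4 Sharpness

If $O$ has two eigenvalues, each of multiplicity $k$, the gap at $\rho=0$ is $N=2k$.

For general $N$, let $O$ project onto the complement of the first two basis vectors. The ground state $\phi_0$ depends only on $\bar u=u_1+u_2$, and it concentrates at $\bar u=1$ as $\rho\to\infty$. Given $\bar u$, the difference $u_1-u_2$ is uniform on $[-\bar u,\bar u]$. The trial state $(u_1-u_2)\phi_0$ is therefore orthogonal to $\phi_0$, with excitation energy
$$\frac{\langle\bar u-\bar u^2/3\rangle}{\langle\bar u^2/3\rangle}\longrightarrow2 .$$
This completes the proof of Theorem 2. ∎

## Appendix C: The adiabatic schedule

Let $o_1\le\dots\le o_N$ be the eigenvalues of $O$, and put $v_l=\rho(o_l-o_1)$. Consider the trial function $\exp(-\sum_l\sqrt{v_l}\,u_l)$. By (2), its kinetic energy is at most its mean value of $V=\sum_lv_lu_l$.

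Eliminate $u_1$. Conditionally on the remaining coordinates, each $u_l$ with $v_l>0$ is a truncated exponential variable of rate $2\sqrt{v_l}$, so its mean is at most $1/(2\sqrt{v_l})$. The ground energy of $-\Delta+V$ is thus at most $\sum_l\sqrt{v_l}\le N\sqrt{2\rho}$. In the normalized ground state $\phi_0(\rho)$, this gives
$$\langle f_O\rangle-o_1\le N\sqrt{2/\rho},$$
which equals $\sqrt2\,\epsilon$ at $\rho_{\rm f}$.

By Theorem 2, $\|\partial_\rho\phi_0\|\le1/2$. The initial state is therefore within $\epsilon/2$ of $\phi_0(\epsilon)$.

For a gap bounded below by an absolute constant, the adiabatic theorem [21] bounds the amplitude that leaves the ground state by
$$C\Big[\max\|\dot H\|+\int\big(\|\ddot H\|+\|\dot H\|^2\big)ds\Big].$$
It applies here by compressing to $\mathcal P_n$ and letting $n\to\infty$. For the exponential curve, the bound is at most $C\lambda\rho_{\rm f}^2=C\epsilon$. Also $B\le\rho_{\rm f}/\lambda=N^6/\epsilon^7$. Corollary 1 now follows from Theorem 1. ∎

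## Appendix D: Optimal angle for Pauli strings

Here we write $f$ for $f_O$. By (2), $\Delta f=-Nf$ and $\Gamma(f,f)=1-f^2$, and hence $\|f\|^2=1/(N+1)$.

### D.1 Lower bound

The argument is an averaged form of the Heisenberg bound on the Fisher information; compare Ref. [4, Thm. 4]. Since $X_a$ commutes with $\Delta$,
$$i\partial_s(X_a\phi)=H(X_a\phi)+\rho\,(X_af)\,\phi,\qquad X_a\phi(0)=0 .$$
Duhamel's formula and $\Gamma(f,f)\le1$ give $\frac12\sum_a\|X_a\phi\|^2\le B^2$. Integration by parts then gives
$$N|\langle f\rangle|=\Big|\int\Gamma(f,|\phi|^2)\Big|\le2B\sqrt{1-\langle f^2\rangle}\le2B\sqrt{1-\langle f\rangle^2}.$$
If $\langle f\rangle\le-1+\epsilon$, then $N(1-\epsilon)\le2B\sqrt{2\epsilon}$, which is part (a).

For a circuit with a Haar-random input $\psi\in\mathbb P$, regard the state of the register as a vector-valued function of $\psi$. The potential at the grid point $x$ is $f_{O_x}(\psi)$, where $O_x=W(x)^\dagger OW(x)$ is traceless and squares to $1$. The driver commutes with every $X_a$, and the initial state is annihilated by every $X_a$. The same computation, summed over $x$, proves the last assertion of Theorem 3.

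### D.2 The constant schedule

The dynamics preserves smooth functions of $f$, and we work on this space. There
$$T:=-\Delta=-(1-f^2)\partial_f^2+Nf\partial_f .$$
Its eigenfunctions are Gegenbauer polynomials, with eigenvalues $\lambda_j=j(j+N-1)$, and multiplication by $f$ changes $j$ by $\pm1$. Since $(\lambda_{j+1}-\lambda_j)^2=2(\lambda_{j+1}+\lambda_j)+N(N-2)$, we get the first of the identities
$$[T,[T,f]]=2(Tf+fT)+N(N-2)f,\qquad[f,[T,f]]=2(1-f^2).$$
The second follows directly from the form of $T$.

Let $\rho=N^2/\epsilon$, $\theta=\sqrt\rho\,s$ and $\mu=N(N-2)/(4\rho)\le\epsilon/4$. Let $\hat f=e^{isH}fe^{-isH}$, and let primes denote derivatives in $\theta$. Substituting $T=H-\rho f$ in the identities, and using $H\hat f=\hat fH-i\sqrt\rho\,\hat f'$, gives the exact equation
$$\hat f''=6\hat f^2-4\mu\hat f-2+\frac{2i}{\sqrt\rho}\hat f'-\frac4\rho\hat fH.\tag{11}$$

We compare $-\hat f$ with the solution of
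$$\xi''=2-4\mu\xi-6\xi^2,\qquad\xi(0)=\xi'(0)=0 .$$
Conservation of energy gives
$$\xi'^2=4\xi(\xi_*-\xi)(\xi+1/\xi_*),\qquad \xi_*=\sqrt{1+\mu^2/4}-\mu/2\in[1-\epsilon/8,\,1].$$
Hence $\xi$ increases from $0$ to $\xi_*$, with $|\xi'|\le2$, in a time
$$\theta_*\le\int_0^{\xi_*}\frac{d\xi}{2\sqrt{\xi(\xi_*-\xi)}}=\frac\pi2 .$$

Define the vector $\chi=(\hat f+\xi)\,1$. Since $H1=\rho f$, equation (11) gives
$$\chi''=\big[6(\hat f-\xi)-4\mu\big]\chi+\frac{2i}{\sqrt\rho}(\chi'-\xi')-4\hat ff .$$
The operator $\hat f$ has norm at most $1$, and $\sqrt\rho\ge N\ge2$. Therefore
$$\|\chi''\|\le13\|\chi\|+\|\chi'\|+8/\sqrt N .$$
The initial values $\chi(0)=f$ and $\chi'(0)=i\sqrt\epsilon\,f$ have norm at most $N^{-1/2}$. Grönwall's inequality on $[0,\theta_*]$ now gives
$$\|(f+\xi)\phi\|=\|\chi\|\le C/\sqrt N .$$
At $\theta_*$ the expected cost is at most $-\xi_*+C/\sqrt N$, and the total angle is $B=\sqrt\rho\,\theta_*\le\pi N/(2\sqrt\epsilon)$. This proves part (b). ∎
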